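# Counting Shots: How Many ASP Solver Calls Does an Epistemic Logic Program Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epistemic Logic Programs (ELPs) are usually evaluated by calling an Answer Set Programming (ASP) solver many times. The *selp* system of Bichler, Morak and Woltran makes one call, but after grounding this call can be exponential in the treewidth of the input. In this paper, we ask how many calls on ground programs are really needed. Under the semantics used by *selp*, we show that consistency of ground ELPs with a fixed number $e\ge1$ of epistemic literals is complete for level $2^{e+1}-3$ of the Boolean hierarchy over $\Sigma_2^P$. For $e\ge2$, a polynomial-time algorithm therefore needs exactly $e+1$ calls, unless the polynomial hierarchy collapses. Under the same assumption, for every fixed epistemic primal graph, the number of calls is the logarithm of its number of cliques, up to an additive term that depends only on its clique number. Finally, under a non-uniform exponential time hypothesis for the second level, the exponential dependence of *selp* on treewidth is unavoidable.

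## 1 Introduction

Epistemic Logic Programs (Gelfond 1991; Shen and Eiter 2016) add to ASP an operator $\mathbf{not}$, where $\mathbf{not}\,\ell$ says that $\ell$ fails in some answer set. Consistency is $\Sigma_3^P$-complete for ground ELPs, and only $\Sigma_2^P$-complete for ground ASP. Most ELP solvers bridge this gap by trying guesses for the epistemic literals and checking each with an ASP solver. Bichler, Morak and Woltran (2020) instead translate the ELP into one non-ground program with long rules. Their system *selp* thus works in a single shot, and leaves the exponential work to the grounder.

This raises the question of how many shots are necessary when the solver receives ground programs. Completeness for $\Sigma_3^P$ does not answer it. For instance, it does not tell us whether programs with two epistemic literals have a polynomial single-shot translation.

**Example 1.** Take an arbitrary ground ASP knowledge base and add, for each of $e$ suspects $x$, the rule
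$$\mathit{innocent}(x)\leftarrow\mathbf{not}\,\mathit{guilty}(x).$$
We will see that, unless the polynomial hierarchy (PH) collapses, the number of calls needed to decide consistency in polynomial time is $1,2,4,5,6,\dots$ for $e=1,2,3,4,5,\dots$

**Contributions.** Our upper bounds are unconditional. Except in the second item, our lower bounds concern polynomial-time algorithms and assume that PH does not collapse.

- For fixed $e\ge1$, we show that consistency with $e$ epistemic literals is complete for level $2^{e+1}-3$ of the Boolean hierarchy over $\Sigma_2^P$. One call suffices for $e=1$, and exactly $e+1$ are needed for $e\ge2$. We also obtain the exact trade-off between rounds and parallel calls. For two other standard semantics, the level is $2^{e+1}-1$ and, for $e\ge2$, $2^{e+1}-5$.

- Under a non-uniform exponential time hypothesis, we show that for $e\ge 2$ no algorithm with at most $e$ calls is subexponential in the treewidth. In this sense *selp* is optimal.

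- For every graph $G$ with $c$ cliques and clique number $\omega$, the ELPs whose epistemic primal graph lies in $G$ need between $\log c-2\omega$ and $\log c+3\omega+2^\omega$ calls. A term exponential in $\omega$ is necessary. It disappears if no positive cycle contains an epistemic atom, and the number of calls is then $\Theta(\log c)$.

Section 2 fixes the notation and the model of computation. Section 3 gives the exact bounds and discusses related work. Section 4 applies them to single-shot solving, Section 5 treats graph structure, and Section 6 concludes.

## 2 Preliminaries

Logarithms are binary and $[e]=\{1,\dots,e\}$. All programs are ground, and their size is the number of atom occurrences.

**Answer Set Programming.** A *program* $P$ is a set of rules
$$a_1\vee\dots\vee a_l\leftarrow a_{l+1},\dots,a_m,\neg a_{m+1},\dots,\neg a_n.$$
The GL-reduct $P^M$ arises by deleting every rule containing some $\neg a$ with $a\in M$, and then deleting all negative literals. A set $M$ is an *answer set* if it is a minimal model of $P^M$. We write $\mathit{AS}(P)$ for the set of answer sets. Deciding *consistency*, that is, $\mathit{AS}(P)\ne\emptyset$, is $\Sigma_2^P$-complete (Eiter and Gottlob 1995).

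We often use the splitting theorem (Lifschitz and Turner 1994). If no head atom of $P'$ occurs in $P$, then the answer sets of $P\cup P'$ are the sets $M\cup M'$, where $M\in\mathit{AS}(P)$ and $M'$ is an answer set of $P'$ with the atoms of $P$ replaced by their values in $M$.

A *free choice* of $a$ consists of the rules $a\leftarrow\neg\bar a$ and $\bar a\leftarrow\neg a$, with $\bar a$ fresh. By $P[g]$ we denote a copy of $P$ over fresh atoms, with $g$ added to every body. By splitting, $P[g]$ acts as the constraint "if $g$ is true, then $P$ is consistent".

**Epistemic Logic Programs.** The rule bodies of an ELP $\Pi$ may also contain *epistemic literals* $\mathbf{not}\,\ell$ and their negations, where $\ell$ is $a$ or $\neg a$. A *guess* $\Phi$ is a subset of the set $E$ of epistemic literals of $\Pi$. The *epistemic reduct* $\Pi^\Phi$ is obtained by the following replacements.

| Body element | $\mathbf{not}\,a$ | $\mathbf{not}\,\neg a$ | $\neg\mathbf{not}\,a$ | $\neg\mathbf{not}\,\neg a$ |
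|---|---|---|---|---|
| its epistemic literal is in $\Phi$ | $\top$ | $\top$ | $\bot$ | $\bot$ |
| otherwise | $\neg a$ | $a$ | $a$ | $\neg a$ |

This is the semantics of Shen and Eiter (2016) as implemented by *selp*, in which double negation cancels.

**Definition 2.** A guess $\Phi$ is *witnessed* if $\Pi^\Phi$ is consistent and, for each $\mathbf{not}\,\ell\in\Phi$, some answer set of $\Pi^\Phi$ falsifies $\ell$. It is *refuted* if, for some $\mathbf{not}\,\ell\in E\setminus\Phi$, some answer set of $\Pi^\Phi$ falsifies $\ell$. It is a *candidate* if it is witnessed and not refuted.

The candidate world views of $\Pi$ are the sets $\mathit{AS}(\Pi^\Phi)$ for candidates $\Phi$. The ELP is *consistent* if it has a candidate.

**Solver Calls.** We place no restriction on the ground programs that an algorithm may submit.

**Definition 3.** A *call* submits a program and receives either one of its answer sets or the reply "inconsistent". An algorithm must be correct whichever answer sets it receives. It follows the *schedule* $(q_1,\dots,q_r)$ if it works in $r$ rounds and makes at most $q_i$ parallel calls in round $i$. The *capacity* of the schedule is $\prod_i(q_i+1)$.

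Calls are sequential unless stated otherwise, so $q$ calls have capacity $2^q$. Running time includes writing the calls, but excludes the work of the solver.

**The Boolean Hierarchy.** Level $m$ of the Boolean hierarchy over $\Sigma_2^P$ (cf. Cai et al. 1988), written $\mathrm{BH}_m$, consists of the sets
$$\{x\mid\max\{t\mid x\in L_t\}\text{ is odd}\},$$
where $L_1,\dots,L_m\in\Sigma_2^P$ and $\max\emptyset=0$.

The following problem $\mathrm{MaxOdd}_m$ is therefore $\mathrm{BH}_m$-complete. Given programs $Q_1,\dots,Q_m$, let $z$ be the largest index of a consistent one, or $0$ if there is none. Decide whether $z$ is odd.

A *$\Sigma_2$-circuit* is a Boolean circuit $C$ that accepts $x$ if $\exists u\forall v\,C(x,u,v)$. If a $\Pi_2^P$-complete problem has $\Sigma_2$-circuits of polynomial size, then PH collapses (Yap 1983).

## 3 Few-Shot ELP Solving

In this section, we determine the number of calls needed for $e\ge1$ epistemic literals. We first give an algorithm, and then construct programs on which it cannot be improved.

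### 3.1 Reducing ELPs to Counting Programs

The algorithm counts the witnessed and the refuted guesses. We begin with a standard way of combining many consistency tests.

**Lemma 4.** *Let $P_1,\dots,P_N$ be programs, and let $S^*$ be the set of indices of the consistent ones.*

1. *Given a circuit $C$ for a monotone Boolean function on subsets of $[N]$, one can build in polynomial time a program of size $O(|C|+N+\sum_i|P_i|)$ that is consistent iff $C(S^*)=1$.*
2. *The set $S^*$ can be computed in polynomial time with $\lfloor\log N\rfloor+1$ calls.*

*Proof.* Take free choices of atoms $g_1,\dots,g_N$, the programs $P_i[g_i]$, stratified rules that evaluate $C$ on the $g_i$, and a constraint requiring output 1. The sets chosen in answer sets are exactly the $S\subseteq S^*$ with $C(S)=1$. This proves (1).

For (2), find $|S^*|$ by binary search, using the functions "$|S|\ge t$". If $S^*\neq\emptyset$, the answer set returned for $t=|S^*|$ chooses exactly $S^*$. ∎

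Each guess $\Phi$ gives rise to two tests.

- $W_\Phi$ is the disjoint union of a copy of $\Pi^\Phi$ and, for each $\mathbf{not}\,\ell\in\Phi$, a copy of $\Pi^\Phi\cup\{\bot\leftarrow\ell\}$. It is consistent iff $\Phi$ is witnessed.
- $R_\Phi$ is $\Pi^\Phi$ together with one constraint whose body lists all $\ell$ with $\mathbf{not}\,\ell\in E\setminus\Phi$. It is consistent iff $\Phi$ is refuted.

These tests are not independent. An answer set that refutes one guess helps to witness a larger one.

**Lemma 5.** *Let $\mathbf{not}\,\ell\in E\setminus\Phi$, let $\Phi^+=\Phi\cup\{\mathbf{not}\,\ell\}$, and let $\ell$ be false in $M$. If $M\in\mathit{AS}(\Pi^\Phi)$, then $M\in\mathit{AS}(\Pi^{\Phi^+})$. If $\ell$ is an atom, the converse also holds.*

*Proof.* In both epistemic reducts, the replacement of $\mathbf{not}\,\ell$ is true in $M$ and that of $\neg\mathbf{not}\,\ell$ is false. So $M$ is a model of both or of neither.

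Now consider the GL-reducts with respect to $M$. A rule containing $\neg\mathbf{not}\,\ell$ imposes no condition on subsets of $M$ in either of them. If $\ell=a$, the remaining rules coincide. If $\ell=\neg a$, passing to $\Phi^+$ deletes occurrences of $a$ from positive bodies, which creates no new models. ∎

Let $D$ be the set of guesses other than $E$, and let $m=2|D|-1=2^{e+1}-3$. Let $w$ count the witnessed guesses in $D$, and let $d$ count those that are both witnessed and refuted. Define
$$y=\begin{cases}m&\text{if $E$ is witnessed,}\\ \max(0,\,2w-1,\,2d)&\text{otherwise.}\end{cases}$$

**Proposition 6.** *We have $0\le y\le m$, and $\Pi$ is consistent iff $y$ is odd. If $\Pi$ has size $n$, then for each $t\in[m]$ one can build, in time $(2^en)^{O(1)}$, a program $\Pi'_t$ of size $O(e2^en)$ that is consistent iff $y\ge t$.*

*Proof.* The guess $E$ is never refuted. If it is witnessed, then $\Pi$ is consistent and $y=m$ is odd.

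Suppose that $E$ is not witnessed. By Lemma 5, some guess of size $e-1$ is not refuted. Hence $d<|D|$ and $y\le m$. A candidate exists iff $w>d$, that is, iff $y$ is odd.

Finally, $y\ge t$ holds iff $E$ is witnessed, or $2w-1\ge t$, or $2d\ge t$. This is a monotone function of the tests, and binary adders give a circuit of size $O(2^e)$ for it. Apply Lemma 4. ∎

### 3.2 Showing that No Shot Can Be Saved

Our lower bounds rest on the hard/easy argument of Kadin (1988). We include a proof, since we need a version that covers returned answer sets and superpolynomial time.

**Lemma 7.** *Fix $m$ and a schedule of capacity at most $m$. Suppose that an algorithm with this schedule decides $\mathrm{MaxOdd}_m$ in time $T(n)\ge n$ on tuples of programs of size at most $n$. Then the inconsistent programs of size at most $n$ are recognized by $\Sigma_2$-circuits of size $T(n)^{O(1)}$. In particular, if $T$ is a polynomial, then PH collapses.*

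*Proof.* A *pseudo-run* is a run in which all returned answer sets are genuine, but the reply "inconsistent" may be false. If it would exceed the time bound or the schedule, we stop it with an arbitrary verdict. Its *rank* is the tuple that counts the answer sets returned in each round. There are at most $m$ ranks, and we order them lexicographically.

A pseudo-run of maximum rank contains no false reply. Otherwise we could correct that reply, answer "inconsistent" in all later rounds, and obtain a larger rank. Its verdict is therefore correct.

For an input $x$, let $\nu(x)\le m$ be the greatest length of a sequence of pseudo-runs of strictly increasing rank whose verdicts read "even", "odd", "even", and so on. If $\nu(x)=0$, then $z$ is odd. If $\nu(x)>0$, the last verdict of a longest sequence is correct, since otherwise a pseudo-run of maximum rank could be appended. In both cases,
$$z+\nu(x)\text{ is odd.}\tag{1}$$
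The condition $\nu(x)\ge t$ has a $\Sigma_2$-circuit of size $T(n)^{O(1)}$, which guesses the pseudo-runs and verifies the returned answer sets.

From now on, all input programs have size at most $n$. We proceed for $t=m,m-1,\dots$, maintaining inconsistent programs $H_{t+1},\dots,H_m$ such that $\nu(x)\le t$ for all tuples $x$ that end with them. Call $Q$ *easy* if
$$\nu(Q_1,\dots,Q_{t-1},Q,H_{t+1},\dots,H_m)\ge t\quad\text{for some }Q_1,\dots,Q_{t-1}.$$
Such a tuple has $\nu=t$, so $z\ne t$ by (1). Hence every easy program is inconsistent.

If every inconsistent program is easy, hard-wiring the $H_i$ gives the desired circuit. Otherwise, let $H_t$ be inconsistent and not easy, and continue. We cannot reach $t=0$, since the tuple $(H_1,\dots,H_m)$ would have $z=\nu=0$, contrary to (1). ∎

We now reduce $\mathrm{MaxOdd}_m$ to ELP consistency. Here and in the later reductions, $P_t$ denotes a program that is consistent iff $z\ge t$, obtained from Lemma 4.

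As $z$ grows, we want the guesses to become witnessed and then refuted, one after another. Lemma 5 is the obstacle, because each refutation supplies a witness to another guess. We must prevent these witnesses from creating an unintended candidate.

**Sub-Program $\Pi_{\mathit{mode}}$.** Given sets $S_1,\dots,S_m\subseteq[e]$, this part contains, for each $t\in[m]$:

- $u_t\leftarrow\neg u_1,\dots,\neg u_{t-1},\neg u_{t+1},\dots,\neg u_m$;
- the rules of $P_t[u_t]$;
- $\bot\leftarrow u_t,\neg p_i$ for $i\in S_t$, and $\bot\leftarrow u_t,p_i$ for $i\in[e]\setminus S_t$.

Every answer set contains exactly one $u_t$, and we call $t$ its *mode*. Mode $t$ requires that $z\ge t$ and that $S_t$ is the set of indices of the true atoms $p_i$.

**The Order of the Guesses.** Let $J=2^e-1$ and $m=2J-1$. List the proper subsets of $[e]$ as $\Psi_1,\dots,\Psi_J$ by non-increasing size, except that $\Psi_J=\{2,\dots,e\}$ is moved to the end. Put $S_{2j-1}=\Psi_j$. For $j<J$, let $i_j$ be the least element outside $\Psi_j$, and put $S_{2j}=\Psi_j\cup\{i_j\}$.

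**Sub-Program $\Pi_{\mathit{read}}$.** This part contains:

- $p_i\leftarrow\mathbf{not}\,\neg a_i$, for $i\in[e]$;
- $a_i\leftarrow u_{2j-1},p_i$, for $i\in[e]$ and $j\le J$;
- $a_{i_j}\leftarrow u_{2j}$, for $j<J$.

We identify guesses with subsets of $[e]$.

**Proposition 8.** *In $\Pi_{\mathit{mode}}\cup\Pi_{\mathit{read}}$, the guess $\Psi_j$ is a candidate iff $z=2j-1$, and $[e]$ is never a candidate.*

*Proof.* For an answer set under $\Phi$, let $A$ be the set of indices of its true atoms $a_i$. Then $\Phi$ is a candidate iff there is an answer set and the union of the sets $A$ is $\Phi$.

The first rule of $\Pi_{\mathit{read}}$ becomes the fact $p_i$ if $i\in\Phi$, and the rule $p_i\leftarrow a_i$ otherwise. Taking least models, we find:

- Mode $2h-1$ occurs iff $z\ge2h-1$ and $\Phi=\Psi_h$. It has $A=\Phi$.
- Mode $2h$ occurs iff $z\ge2h$ and $\Phi\in\{\Psi_h,S_{2h}\}$. It has $A=\{i_h\}$.

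Let $\Phi=\Psi_j$. If $z\ge2j$, then mode $2j$ refutes $\Phi$. If $z=2j-1$, then mode $2j-1$ witnesses $\Phi$ and no mode refutes it.

If $z<2j-1$, an answer set would need a mode $2h$ with $h<j$ and $S_{2h}=\Psi_j$. For $j<J$ this is impossible, since $|\Psi_h|\ge|\Psi_j|$. For $j=J$ it is impossible, since every $S_{2h}$ contains 1.

Finally, let $\Phi=[e]$. Only modes $2h$ with $h<J$ and $\Psi_h=[e]\setminus\{i_h\}$ can occur. They have $i_h\ne1$, so $a_1$ is never true and $\Phi$ is not witnessed. ∎

**Example 9.** For $e=2$, the order is $\{1\},\emptyset,\{2\}$. These guesses are the candidates for $z=1,3,5$, respectively. For $z=0,2,4$, the program is inconsistent.

We can now state our first main result.

**Theorem 10.** *Fix $e\ge1$. Consistency of ELPs with $e$ epistemic literals is $\mathrm{BH}_{2^{e+1}-3}$-complete. It can be decided in polynomial time with the schedule $(q_1,\dots,q_r)$ if*
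$$\prod_{i=1}^r(q_i+1)\ \ge\ 2^{e+1}-2,$$
*and, unless PH collapses, only then. Under that assumption, the optimal number of calls is $1$ for $e=1$ and $e+1$ for $e\ge2$, and a single round needs exactly $2^{e+1}-3$ calls.*

*Proof.* Completeness follows from Propositions 6 and 8. Using the programs $\Pi'_t$, a round of $q_i$ calls splits the range of possible values of $y$ into $q_i+1$ intervals and identifies the correct one. Capacity $m+1$ therefore suffices. It is necessary by Proposition 8 and Lemma 7. For $e\ge2$, we have $2^e<2^{e+1}-2\le2^{e+1}$. ∎

### 3.3 Other Semantics

The exact level depends on the reduct. We consider two common alternatives. The *nested* variant writes $\neg\neg a$ for the two entries $a$ in the table of Section 2, and evaluates $\neg\neg a$ in $M$ when forming the GL-reduct (Lifschitz et al. 1999). *Gelfond's* (1991) variant replaces the epistemic literals outside $\Phi$ by $\bot$.

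**Theorem 11.** *Consistency with a fixed number $e$ of epistemic literals is:*

1. *$\mathrm{BH}_{2^{e+1}-5}$-complete for $e\ge2$ under the nested variant, and also under the semantics of Section 2 if all epistemic literals have the form $\mathbf{not}\,a$;*
2. *$\mathrm{BH}_{2^{e+1}-1}$-complete for $e\ge1$ under Gelfond's variant.*

*Unless PH collapses, a polynomial-time algorithm needs exactly $e+1$ calls, except in case (1) with $e=2$, where it needs exactly two.*

*Proof.* We begin with membership. In case (1), the two GL-reducts in the proof of Lemma 5 have the same models within $M$, so the lemma holds in both directions. Thus $\emptyset$ is refuted iff some singleton is witnessed.

Let $D$ now exclude both $\emptyset$ and $E$, and let $m=2|D|-1$. Define $w$ and $d$ over $D$ as before, and let $w'$ be $w+1$ if $\emptyset$ is a candidate and $w$ otherwise. Let $s$ be the number of witnessed singletons, and let $s_0\in\{0,1\}$ indicate whether $\emptyset$ is witnessed. Then $w'$ is $\max(s,s_0)$ plus the number of witnessed non-singletons in $D$. Hence $w'$ is monotone in the tests, and $w'\le|D|$. A candidate other than $E$ exists iff $w'>d$. Since $D$ contains all guesses of size $e-1$, the proof of Proposition 6 applies with $w'$ in place of $w$.

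In case (2), count over all guesses and put $y=\max(0,2w-1,2d)$. As $E$ is never refuted, $y\le2^{e+1}-1$.

For hardness, we extend $\Pi_{\mathit{mode}}$ by the rules
$$p_i\leftarrow\mathbf{not}\,a_i\quad(i\in[e]),\qquad a_i\leftarrow u_t\quad(t\in[m],\ i\in[e]\setminus F_t),\tag{2}$$
for suitable sets $F_t\subseteq[e]$. A guess is a candidate iff some mode occurs and the guess equals the union of the sets $F_t$ of the occurring modes.

In case (1), let $J=2^e-2$ and $m=2J-1$. List the nonempty proper subsets of $[e]$ as $\Psi_1,\dots,\Psi_J$ by non-decreasing size. For $j<J$, pick $i_j\notin\Psi_j$ whose cyclic predecessor in $[e]$ lies in $\Psi_j$. Put
$$S_{2j-1}=F_{2j-1}=\Psi_j,\qquad S_{2j}=\Psi_j\cup\{i_j\},\qquad F_{2j}=\{i_j\}.$$
Mode $t$ occurs under $\Phi$ iff $z\ge t$ and $\Phi\cup F_t=S_t$.

The guess $\emptyset$ is never a candidate, because every $F_t$ is nonempty. Under $[e]$, only even modes occur, and none of them covers the element missing from $\Psi_J$. For $\Phi=\Psi_j$, there are three cases.

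- If $z\ge2j$, then mode $2j$ refutes $\Phi$.
- If $z=2j-1$, then $2j-1$ is the only odd mode that occurs, since proper supersets of $\Phi$ come later in the list. Every occurring even mode has $F_t\subseteq\Phi$. So $\Phi$ is a candidate.
- If $z<2j-1$, only even modes with $S_{2h}=\Phi$ occur. Some element of $\Phi$ has its cyclic predecessor outside $\Phi$, and none of these modes covers it.

In case (2), list all subsets of $[e]$, with $[e]$ last. Put $S_{2j-1}=F_{2j-1}=\Psi_j$ and, for $j<2^e$, put $S_{2j}=\Psi_j$ and $F_{2j}=[e]$. Now mode $t$ occurs iff $z\ge t$ and $\Phi=S_t$. Again, $\Psi_j$ is a candidate iff $z=2j-1$.

The numbers of calls follow from binary search and Lemma 7. ∎

The epistemic rules in (2) have the form used in Example 1, which proves the claim made there.

### 3.4 Discussion and Related Work

**Enumeration and Maximal Guesses.** There are $2^{e+1}-1$ tests if we omit $R_E$. By Lemma 4, $e+1$ calls list all candidate guesses, and hence all subset-maximal ones. One more call decides whether an atom holds throughout their world views. Thus the maximality condition, which Bichler et al. (2020) leave for future work, costs few calls.

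**Size of the Calls.** Our calls grow exponentially with $e$. An algorithm that is polynomial in both $e$ and $n$ would give $\Sigma_3^P=\Delta_3^P$. Note also that a call returns one answer set. Enumeration, optimization and the computation of all cautious consequences are stronger operations, and are not single calls in our model.

**Comparison to Related Work.** Shen and Eiter (2016) verify one guess with two $\Sigma_2^P$ queries. Existing solvers prune the guesses (Son et al. 2017; Fandinno and Lillo 2025) or process them in parallel (Kahl et al. 2016). The closest work is by Hecher, Morak and Woltran (2020), who give a bound of $2^{O(\tau)}n$ calls, where $\tau$ is the treewidth of the epistemic primal graph. We return to this in Section 5. We know of no earlier lower bound for a fixed number of epistemic literals or a fixed graph.

Saving queries by counting is a classical technique (Hemachandra 1989; Beigel 1991), and it already yields the upper bound $e+1$. The Boolean hierarchy has also been used to count SAT calls in parameterized complexity (de Haan 2016). The contribution of this section is the exact level, together with the programs that attain it.

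## 4 Application: The Price of a Single Shot

The *primal graph* of an ELP joins two atoms if they occur in a common rule. Let $k$ be its treewidth. The long rules of *selp* have Boolean variables and rule graphs of treewidth $O(k)$ (Bichler et al. 2020, Section 3.2). Decomposing and grounding them yields one call of size $2^{O(k)}n^{O(1)}$.

To show that this is optimal, we use the following second-level analogue of the non-uniform nondeterministic exponential time hypothesis.

> **(H)** The true formulas $\forall X\exists Y\varphi$, with $\varphi$ a 3-CNF of $n$ clauses, are not recognized by $\Sigma_2$-circuits of size $2^{o(n)}$.

**Theorem 12.** *Assume (H), and fix $e\ge2$. No algorithm decides consistency of ELPs with $e$ epistemic literals, size $n$ and primal treewidth $k$ in time $2^{o(k)}n^{O(1)}$ with at most $e$ calls.*

*Proof.* Let $m=2^{e+1}-3\ge2^e$. On programs of size at most $n$, the reduction of Proposition 8 produces an ELP of size $O(n)$, and hence of treewidth $O(n)$. The algorithm would thus decide $\mathrm{MaxOdd}_m$ in time $2^{o(n)}$ with capacity at most $m$. By Lemma 7, inconsistency of programs would have $\Sigma_2$-circuits of size $2^{o(n)}$.

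The reduction of Eiter and Gottlob (1995) maps $\forall X\exists Y\varphi$ to a program of linear size that is inconsistent iff the formula is true. This contradicts (H). ∎

Under (H) and for fixed $e\ge2$, the exponential dependence on treewidth thus persists for any number of calls from 1 to $e$. With $e+1$ calls, it vanishes.

## 5 Shots and Cliques

Programs with many epistemic literals may need far fewer than $e+1$ calls if these literals interact sparsely. We measure interaction by the graph of Hecher et al. (2020).

**Definition 13.** An atom is *epistemic* if it occurs in an epistemic literal. The *epistemic primal graph* of $\Pi$ has the epistemic atoms as vertices. Two of them are adjacent if the primal graph connects them by a path without epistemic inner vertices.

For a graph $G$ with at least one vertex, let $\mathit{shots}(G)$ be the least number of calls with which a polynomial-time algorithm decides consistency of all ELPs whose epistemic primal graph is a subgraph of $G$. Throughout, $c$ is the number of cliques of $G$, including the empty one, and $\omega$ is the size of a largest clique.

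The *positive dependency graph* of a program has an edge from each positive body atom of a rule to each of its head atoms. We call $\Pi$ *loop-free* if, in this graph for $\Pi^\emptyset$, no cycle contains an epistemic atom. Cycles among the other atoms are allowed. We define $\mathit{shots}_{\mathit{lf}}(G)$ as above, restricted to loop-free ELPs.

### 5.1 Solving ELPs Clique by Clique

We may assume that $G$ is the epistemic primal graph of $\Pi$, with vertex set $V$. Delete $V$ from the primal graph. The neighbourhood of each remaining component is a clique $K$ of $G$. Assign the component, and all rules that mention it, to $K$. Assign each rule whose atoms all lie in $V$ to the clique that they form.

This splits $\Pi$ into parts $\Pi_K$, one for each clique. The part $\Pi_K$ uses atoms from $K$ and from a private set $A_K$. We summarize each part by the models of its reducts, as in dynamic programming for ASP (Jakl et al. 2009).

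A *test* $(K,\varphi,X,\mathcal Y)$ consists of a clique $K$, a set $\varphi$ of epistemic literals over $K$, a set $X\subseteq K$, and a family $\mathcal Y$ of proper subsets of $X$. It *succeeds* if $\Pi_K^\varphi$ has a model $M\subseteq K\cup A_K$ such that

- $M\cap K=X$, and
- every model $N\subsetneq M$ of $(\Pi_K^\varphi)^M$ has $N\cap K\in\mathcal Y$.

This is a $\Sigma_2^P$ condition, so it translates in polynomial time into the consistency of a program.

**Proposition 14.** *Consistency can be decided with at most $\log c+3\omega+2^\omega$ calls. For loop-free ELPs, at most $\log c+4\omega+1$ calls suffice. The running time is $f(G)\,n^{O(1)}$ for a computable function $f$.*

*Proof.* There are at most $c\cdot4^\omega\cdot2^\omega\cdot2^{2^\omega-1}$ tests. Lemma 4 determines all their outcomes within the stated number of calls. It remains to show that the outcomes determine consistency.

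Call $M\cap V$ a *trace* of $\Phi$ if $M\in\mathit{AS}(\Pi^\Phi)$. The traces determine whether $\Phi$ is a candidate. We claim that $X\subseteq V$ is a trace of $\Phi$ iff there are successful tests $(K,\Phi|_K,X\cap K,\mathcal Y_K)$, one for each clique, such that
$$\text{no }Y\subsetneq X\text{ satisfies }Y\cap K\in\mathcal Y_K\cup\{X\cap K\}\text{ for all }K.\tag{3}$$

Let $M$ be an answer set with trace $X$, and put $M_K=M\cap(K\cup A_K)$. Let $\mathcal Y_K$ collect the sets $N\cap K$ for the models $N\subsetneq M_K$ of the GL-reduct of part $K$. It does not contain $X\cap K$, since replacing $M_K$ by such an $N$ would contradict the minimality of $M$. Hence these tests succeed. If some $Y$ violated (3), we could choose in each part a model of the GL-reduct within $M_K$ that agrees with $Y$ on $K$. Their union would again contradict minimality.

Conversely, take successful tests that satisfy (3), with models $M_K$. Their union $M$ is a model of $\Pi^\Phi$. Suppose that $N\subsetneq M$ is a model of the GL-reduct, and let $Y=N\cap V$. In each part, either $N$ agrees with $M_K$, or $Y\cap K\in\mathcal Y_K$. The latter occurs at least once, so $Y\subsetneq X$. This contradicts (3) and proves the claim.

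Now let $\Pi$ be loop-free. We use the fact that minimality can be checked componentwise (Leone et al. 1997). Let $M$ be a model, let $N\subsetneq M$ be a model of its GL-reduct, and put $U=M\setminus N$. Let $C$ be the first strongly connected component of the positive dependency graph, in a topological order, that meets $U$. Then $M\setminus(U\cap C)$ is also a model of the GL-reduct, since a violated rule would have a head atom in $C$ and a positive body atom in $U\setminus C$. By loop-freeness, this model omits at most one epistemic atom of $M$.

We may therefore restrict the second condition of a test to sets $N$ with $|X\setminus N|\le1$, and restrict (3) to $|X\setminus Y|=1$. The proof of the claim is otherwise unchanged. The families $\mathcal Y$ now contain only sets $X\setminus\{a\}$, which leaves at most $c\cdot16^\omega$ tests. ∎

### 5.2 A Hard Program for Every Graph

Choose $r\ge1$ and disjoint vertex sets $V_1,\dots,V_r$ so as to maximize the number $T$ of cliques $(v_1,\dots,v_r)\in V_1\times\dots\times V_r$. A random colouring with $i$ colours gives distinct colours to the vertices of a given $i$-clique with probability $i!/i^i\ge3^{-i}$. So $G$ has at most $3^iT$ cliques of size $i$, and
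$$c\le3^\omega(2T+1).\tag{4}$$

List the $T$ cliques lexicographically as $K_1,\dots,K_T$. We reduce from $\mathrm{MaxOdd}_{2T}$. For $z=2j-1$, the program will force the vertices of $K_j$ to be known, one after another, and then reject this clique.

**Windows.** A *prefix* is a nonempty initial segment $\pi$ of some $K_j$. The cliques that start with $\pi$ form an interval $K_l,\dots,K_h$. Put $\alpha(\pi)=2l-1$ and $\beta(\pi)=2h$. The *window* of $\pi$ is the set of integers $z$ with $\alpha(\pi)\le z<\beta(\pi)$.

Distinct prefixes of equal length have disjoint windows. The window of a prefix contains the windows of its extensions. The window of $K_j$ is $\{2j-1\}$.

**The Program.** Write $\mathbf Kv$ for $\neg\mathbf{not}\,v$. The program contains a free choice of every vertex that occurs in some $K_j$. For each prefix $\pi=(v_1,\dots,v_{i-1},v)$, it contains:

- $f_\pi\leftarrow\mathbf Kv_1,\dots,\mathbf Kv_{i-1},v$;
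- $g_\pi\leftarrow\mathbf Kv_1,\dots,\mathbf Kv_{i-1},\neg v,\mathbf{not}\,\neg v$;
- the rules of $P_{\alpha(\pi)}[f_\pi]$ and $P_{\beta(\pi)}[g_\pi]$.

For each $K_j=(v_1,\dots,v_r)$, it also contains $\bot\leftarrow\mathbf Kv_1,\dots,\mathbf Kv_r$.

This ELP is loop-free. Since all copies use fresh atoms, its epistemic primal graph is a subgraph of $G$. Both $\mathbf{not}\,v$ and $\mathbf{not}\,\neg v$ occur for every vertex $v$ that it uses.

**Proposition 15.** *This ELP is consistent iff $z$ is even.*

*Proof.* Given $\Phi$, call $v$ *known* if $\mathbf{not}\,v\notin\Phi$, and *excluded* if $\mathbf{not}\,\neg v\notin\Phi$. Given a set $X$ of epistemic atoms, call a prefix *active* if all its entries except the last are known and lie in $X$. By splitting, $X$ is a trace iff the following hold:

- (a) if an active prefix $\pi$ ends in some $v\in X$, then $z\ge\alpha(\pi)$;
- (b) if an active prefix $\pi$ ends in some $v\notin X$ that is not excluded, then $z\ge\beta(\pi)$;
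- (c) no $K_j$ consists of known vertices in $X$.

Let $z=2j-1$ and $K_j=(v_1,\dots,v_r)$, and suppose that $\Phi$ is a candidate. Known vertices then lie in every trace. We show by induction that every $v_i$ is known. Since a trace exists, this contradicts (c).

Assume that $v_1,\dots,v_{i-1}$ are known and $v=v_i$ is not. Since $\Phi$ is witnessed, some trace $X$ omits $v$. The prefix $\pi=(v_1,\dots,v_i)$ is active and its window contains $z$. By (b), $v$ is excluded.

We claim that $X\cup\{v\}$ is also a trace, which would refute $\Phi$. As $v$ is not known, adding it changes neither the active prefixes nor (c). So we only have to check (a) for active prefixes $\pi'$ that end in $v$. For $\pi'=\pi$, it holds. Otherwise, deleting $v$ from $\pi'$ leaves an active prefix $\pi''\neq(v_1,\dots,v_{i-1})$ of length $i-1$ whose last entry is in $X$. By (a) for $X$, we have $z\ge\alpha(\pi'')$. By disjointness, $z$ is outside the window of $\pi''$. Hence $z\ge\beta(\pi'')>\alpha(\pi')$, as required.

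Now let $z$ be even. The prefixes whose windows contain $z$ are the nonempty initial segments of one tuple $(v_1,\dots,v_l)$, with $0\le l<r$. Choose $\Phi$ so that exactly $v_1,\dots,v_l$ are known, and so that $v$ is excluded iff some prefix $\pi=(v_1,\dots,v_{i-1},v)$ with $i\le l+1$ has $z<\alpha(\pi)$. No $v_i$ is excluded.

By (b) and induction, every trace contains $v_1,\dots,v_l$. For a set containing these vertices, the active prefixes are exactly those of the form $(v_1,\dots,v_{i-1},v)$ with $i\le l+1$. Each vertex ends at most one of them. Condition (a) forbids the excluded vertices. An active prefix whose last entry is neither known nor excluded has $z\ge\beta$, and imposes no condition. Condition (c) holds because $l<r$.

The traces are therefore exactly the sets that contain all known vertices and no excluded ones. Hence $\Phi$ is a candidate. ∎

### 5.3 The Cost of Positive Cycles

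The term $2^\omega$ in Proposition 14 arises from the minimality check, and we now show that it is needed. We use saturation (Eiter and Gottlob 1995) to address exponentially many comparisons through few atoms. Such addressing is familiar from treewidth lower bounds for QBFs (Fichte et al. 2020).

**Proposition 16.** *Unless PH collapses, for every $\omega\ge6$ there is a graph $G$ with clique number $\omega$, treewidth $\omega-1$ and at most $4^\omega$ cliques such that $\mathit{shots}(G)>2^{\omega-4}$.*

*Proof.* Take the hard program of Theorem 11(1) with $e=2^{\omega-4}$. Replace each rule $p_i\leftarrow\mathbf{not}\,a_i$ by a free choice of $p_i$, a free choice of a new atom $a_i'$, and the rule $p_i'\leftarrow\mathbf{not}\,a_i'$. If we enforce $a_i\leftrightarrow a_i'$ and $p_i\leftrightarrow p_i'$, then each guess admits the same modes as before.

These equivalences forbid $4e$ situations of the form "$x$ is true and $x'$ is false". Let $B$ be a set of $\omega-2$ new atoms, and assign the situations bijectively to the subsets $Z\subseteq B$. With one more new atom $s$, add for each situation the rules
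$$s\vee\bigvee(B\setminus Z)\leftarrow Z,\neg x\qquad\text{and}\qquad s\vee\bigvee(B\setminus Z)\leftarrow Z,x'.$$
Add also $\bot\leftarrow\neg s$, and $b\leftarrow s$ for $b\in B$.

Fix the values of all atoms outside $B\cup\{s\}$ by splitting. The only possible answer set of the added rules is $B\cup\{s\}$. A smaller model of their GL-reduct must be some $Z\subseteq B$. Such a $Z$ is a model iff its own two rules are inapplicable, that is, iff its situation occurs. So the added rules enforce exactly the equivalences.

Finally, add $\bot\leftarrow\neg b,\mathbf{not}\,b$ for each $b\in B\cup\{s\}$. This makes these atoms epistemic and changes no answer set. The candidates are the previous ones, with none of the new epistemic literals included.

No two atoms $a_i'$ are adjacent in the epistemic primal graph. That graph thus lies in the graph $G$ obtained by joining a clique of size $\omega-1$ to $e$ independent vertices. This $G$ has clique number $\omega$, treewidth $\omega-1$ and $2^{\omega-1}(e+1)\le4^\omega$ cliques. Since $e\ge3$, Lemma 7 shows that $e+1$ calls are necessary. ∎

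Together, the three constructions give our second main result.

**Theorem 17.** *For every graph $G$ with at least one vertex,*
$$\log c-2\omega\ \le\ \mathit{shots}(G)\ \le\ \log c+3\omega+2^\omega,$$
$$\max(\omega,\ \log c-2\omega)\ \le\ \mathit{shots}_{\mathit{lf}}(G)\ \le\ \log c+4\omega+1,$$
*where the lower bounds assume that PH does not collapse. Under that assumption, $\mathit{shots}_{\mathit{lf}}(G)=\Theta(\log c)$, and the term $2^\omega$ is optimal up to a constant factor.*

*Proof.* The upper bounds are Proposition 14. By Proposition 15 and Lemma 7, an algorithm with $q$ calls needs $2^q\ge2T+1$, even on loop-free programs. By (4), $q\ge\log c-2\omega$. It also follows that $q\ge1$.

For $\omega\ge2$, the hard program of Theorem 11(1) with $e=\omega$ is loop-free and can be placed on a largest clique. This gives $2^q\ge2^{\omega+1}-4\ge2^\omega$.

Since $\omega\le\log c$, we obtain $\frac13\log c\le\mathit{shots}_{\mathit{lf}}(G)\le5\log c+1$. The last claim follows from Proposition 16. ∎

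**Corollary 18.** *For ELPs with $v\ge1$ epistemic atoms whose epistemic primal graph has treewidth at most $\tau$, consistency can be decided with $\log v+O(2^\tau)$ calls in time $f(\tau)\,n^{O(1)}$. Unless PH collapses, neither term in the number of calls can be improved by more than a constant factor.*

*Proof.* Such a graph has at most $2^\tau v+1$ cliques, each of size at most $\tau+1$. This gives the number of calls.

For the running time, form a structure whose elements are the vertices and the cliques. Link each clique to its members in a fixed order, and label it with the outcomes of its tests. Label each vertex with the epistemic literals in which it occurs. This structure has treewidth at most $\tau+1$. By (3) and Definition 2, consistency is expressed on it by a monadic second-order sentence that depends only on $\tau$. A fixed sentence of this kind can be evaluated in linear time on structures of bounded treewidth (Courcelle 1990).

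The lower bounds come from edgeless graphs and from Proposition 16. ∎

For fixed $\tau$, this replaces the linear number of calls of Hecher et al. (2020) by a logarithmic number of larger calls. Bounded treewidth is not needed to keep the number of calls small. Planar graphs have $O(v)$ cliques, of size at most four, so $\mathit{shots}(G)\le\log v+O(1)$ for every planar $G$.

## 6 Conclusions

We have seen that, unless PH collapses, ELPs with $e\ge2$ epistemic literals need exactly $e+1$ ground shots in polynomial time. Under (H), every solver that uses fewer shots must, like *selp*, be exponential in the treewidth. For structured programs, the number of shots is governed by the cliques of the epistemic primal graph.

Two questions remain. First, when positive cycles contain epistemic atoms, our bounds for an individual graph differ by $O(2^\omega)$. It would be interesting to characterize the graphs on which this term appears. Second, we have not measured the time that a solver spends on our larger calls. Counting over batches of guesses, or over groups of cliques, gives a range of encodings between guess-and-check and single-shot solving, which could be compared experimentally.
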